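# A Short Proof of the Path-Metric Lipschitz Bound for Modern ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonon, Brisebarre, Riccietti and Gribonval showed that when two parameter vectors of a ReLU network have compatible signs, the distance between the two outputs is controlled by the *$\ell^1$-path-metric*. Their proof joins the two vectors by an analytic curve and follows the activation patterns along it. We prove the same theorem by a **single induction on the neurons**, after multiplying the two networks by two arbitrary scalars of the same sign. The proof (i) covers the **whole statement**, including arbitrary DAGs, biases, $k$-max-pooling, zero weights and the equality case, and (ii) uses only that each neuron is positively homogeneous and $1$-Lipschitz. It also shows that biases and weights leaving the inputs need no sign condition.

## 1 Introduction

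Guarantees for pruning or quantizing a network require a bound on how far its realization $R_\theta$ moves when the parameters $\theta$ are replaced by $\theta'$. Gonon et al. (2025, Theorem 4.1) gave such a bound in terms of the *path-lifting* $\Phi(\theta)$, the vector of products of parameters along paths. If $\theta_i\theta_i'\ge 0$ for all $i$, then

$$
\|R_\theta(x)-R_{\theta'}(x)\|_1\le \max(\|x\|_\infty,1)\,\|\Phi(\theta)-\Phi(\theta')\|_1. \tag{1}
$$

Both sides are invariant under neuron-wise rescalings, and the constant depends on neither depth nor width.

Their proof, the only one we know of, starts from the fact that $R_\theta(x)$ is linear in $\Phi(\theta)$ as long as the active paths stay the same. This leaves two tasks:

- to **construct a curve** from $\theta$ to $\theta'$ along which the local estimates add up without loss;
- to prove that the **active paths change only finitely often** along this curve.

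**Main contribution.** We give a proof of (1) in which neither task arises. Let $v(\theta,x)$ be the value of a neuron $v$, and let $\Phi^{\to v}(\theta)$ list the products along the paths ending at $v$. We show that for all reals $\alpha,\alpha'$ with $\alpha\alpha'\ge0$,

$$
|\alpha\, v(\theta,x)-\alpha' v(\theta',x)|\le \max(\|x\|_\infty,1)\,\|\alpha\,\Phi^{\to v}(\theta)-\alpha'\Phi^{\to v}(\theta')\|_1. \tag{2}
$$

This statement passes from the antecedents of $v$ to $v$ in three lines, because the incoming weights of $v$ can be absorbed into $\alpha$ and $\alpha'$. The case $\alpha=\alpha'=1$ gives (1).

**Plan.** Section 2 reviews the earlier proof and the origin of the ideas used here. Section 3 fixes the model. Section 4 states the theorem and proves it in full. Appendix A gives a slightly stronger inequality that follows from the same argument.

## 2 Related Work

Three lines of work are relevant. Our proofs invoke no result from any of them.

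**(i) Path-lifting and the original proof.** Path-norms were used for capacity control by Neyshabur et al. (2015). The general model and the path-lifting considered here are those of Gonon et al. (2024). Inequality (1) is due to Gonon et al. (2025), as is the example showing that some sign condition is needed. Section 4.2 compares their proof with ours.

**(ii) Moving weights toward the inputs.** The idea of pushing weights through homogeneous activations is not ours. Barron and Klusowski (2018, Section 3; 2019, Section 2) use it to rewrite a layered ReLU network as a tree whose leaves carry the path products, on the way to entropy and risk bounds. The closest construction is that of Le and Jegelka (2022), in a study of training invariances. They write a scalar-valued feed-forward network as a tree network applied to inputs multiplied by absolute path products. The weights of this tree are $\pm1$ and depend only on the signs of the original weights.

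For the networks they cover, these representations can be turned into a proof of (1) by checking that the tree is $1$-Lipschitz for the $\ell^1$-norm. We have not seen this connection made. Inequality (2) applies the same mechanism to two networks at once, so there is no tree to construct and no representation theorem to prove.

**(iii) Inductions on the graph.** Induction along a topological order is a standard way to bound Lipschitz constants with respect to the *input*, where the weights are the same on both sides; see for instance Luo et al. (2026, Theorem 2.21). Verbockhaven (2026) gives an elementary inductive proof of a different property of the path-lifting, the rank of its Jacobian.

## 3 ReLU DAGs and Path-Lifting

We use the model of Gonon et al. (2025, Definitions A.2 to A.5), written so that the three types of neurons share one formula.

### 3.1 Networks

Let $G$ be a finite directed acyclic graph (DAG), whose vertices are called neurons. Write $\operatorname{ant}(v)$ for the set of neurons $u$ with an edge $u\to v$. The input neurons $N_{\rm in}$ are those without incoming edges, and the output neurons $N_{\rm out}$ are those without outgoing edges. A parameter vector $\theta$ consists of a weight $\theta^{u\to v}$ for each edge and a bias $b_v$ for each $v\notin N_{\rm in}$. The entries of $\theta'$ are written $\theta'^{\,u\to v}$ and $b'_v$. We assume that $G$ has an edge, since otherwise there are no parameters.

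Given $x\in\mathbb R^{N_{\rm in}}$, an input neuron has value $v(\theta,x)=x_v$. Any other neuron has value

$$
v(\theta,x)=f_v\Big(b_v,\ \big(\theta^{u\to v}\,u(\theta,x)\big)_{u\in\operatorname{ant}(v)}\Big), \tag{3}
$$

where the architecture specifies $f_v(b,z)$ as one of

$$
b+\sum_u z_u,\qquad \max\Big(0,\ b+\sum_u z_u\Big),\qquad \text{the $k$-th largest of the numbers } b+z_u .
$$

These are the identity, ReLU and $k$-max-pooling neurons, where $1\le k\le|\operatorname{ant}(v)|$ may depend on $v$. Non-input output neurons are identity neurons. The realization is $R_\theta(x)=(v(\theta,x))_{v\in N_{\rm out}}$.

### 3.2 Path-lifting

A path is a sequence $p=v_0\to\dots\to v_d$ of neurons joined by edges, with $d\ge0$. Let $\Phi_p(\theta)$ be the product of the weights along $p$, multiplied by $b_{v_0}$ if $v_0\notin N_{\rm in}$. An empty product equals $1$. Set

$$
\Phi^{\to v}(\theta)=(\Phi_p(\theta))_{p\text{ ending at }v},\qquad \Phi(\theta)=(\Phi^{\to v}(\theta))_{v\in N_{\rm out}}.
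$$

A path ending at $v$ is either $v$ alone, or a path ending at some $u\in\operatorname{ant}(v)$ followed by the edge $u\to v$. Hence $\Phi^{\to v}(\theta)=1$ for an input neuron, and otherwise

$$
\Phi^{\to v}(\theta)=\Big(b_v,\ \big(\theta^{u\to v}\,\Phi^{\to u}(\theta)\big)_{u\in\operatorname{ant}(v)}\Big). \tag{4}
$$

This recursion, which also appears in Gonon et al. (2025, Appendix F), has the form of (3) with $f_v$ removed.

## 4 The Lipschitz Bound by Direct Induction

**Theorem 4.1** (Gonon et al., 2025)**.** *Take any network as in Section 3, and parameters $\theta,\theta'$ with $\theta_i\theta'_i\ge0$ for all coordinates $i$. Then, for all inputs $x$,*

$$
\|R_\theta(x)-R_{\theta'}(x)\|_1\le \max(\|x\|_\infty,1)\,\|\Phi(\theta)-\Phi(\theta')\|_1.
$$

*On each architecture, equality is attained by some non-negative $\theta\ne\theta'$ and some non-negative $x$.*

We first locate the role of the signs and compare the two proofs. The complete proof is in Section 4.3.

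### 4.1 Where the sign assumption enters

A non-negative scalar can be moved inside $f_v$. Two non-positive scalars can be handled as well, since their common sign disappears in the absolute value on the left of (2). The sign assumption serves only to keep the two scalars in one of these two situations.

The counterexample of Gonon et al. (2025, Appendix B) shows what happens otherwise. It is a chain with one hidden ReLU neuron and weights $(1,1)$ or $(-1,-1)$. The path-liftings agree, but the realizations are $\max(x,0)$ and $\min(x,0)$. In our terms, the scalars that reach the hidden neuron are $\alpha=1$ and $\alpha'=-1$.

### 4.2 Comparison with the previous proof

The proof in Gonon et al. (2025, Appendix B) combines five ingredients:

1. path-activations, with a tie-breaking rule for pooling, and a formula for $R_\theta(x)$ in terms of them, imported from Gonon et al. (2024, Theorem A.1);
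2. a reduction by continuity to parameters without zero entries;
3. the curve $\theta_i(t)=\operatorname{sgn}(\theta_i)|\theta_i|^{1-t}|\theta'_i|^t$;
4. a lemma stating that activations change finitely often along this curve, proved by induction on the neurons using the zeros of analytic functions;
5. a passage to the limit at each breakpoint, followed by a telescoping argument based on monotonicity.

The proof below uses none of them. It needs one induction on the neurons, as item 4 alone does, and it involves no limits.

### 4.3 Proof of Theorem 4.1

**Step 1 – One neuron.** Each $f=f_v$ satisfies, for all $y=(b,z)$ and $y'=(b',z')$,

$$
f(\lambda y)=\lambda f(y)\ \text{ for }\lambda\ge0,\qquad |f(y)-f(y')|\le\|y-y'\|_1. \tag{5}
$$

Only the Lipschitz bound for pooling needs comment: every number $b+z_u$ moves by at most $\|y-y'\|_1$, hence so does the $k$-th largest. It follows that

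$$
|\alpha f(y)-\alpha' f(y')|\le\|\alpha y-\alpha' y'\|_1\qquad\text{whenever }\alpha\alpha'\ge0. \tag{6}
$$

Indeed, negating both $\alpha$ and $\alpha'$ changes neither side, so we may assume $\alpha,\alpha'\ge0$. The left side is then $|f(\alpha y)-f(\alpha' y')|$.

**Step 2 – Induction.** Fix $x$ and put $C=\max(\|x\|_\infty,1)$. We prove (2), for all pairs with $\alpha\alpha'\ge0$ at once, by induction on $v$ in a topological order.

For an input neuron, (2) reads $|\alpha-\alpha'|\,|x_v|\le C\,|\alpha-\alpha'|$, which is true.

For any other neuron $v$ and each $u\in\operatorname{ant}(v)$, put $\alpha_u=\alpha\,\theta^{u\to v}$ and $\alpha'_u=\alpha'\theta'^{\,u\to v}$. The sign assumption gives $\alpha_u\alpha'_u\ge0$, so the induction hypothesis applies to $u$ with this pair. Therefore

$$
\begin{aligned}
&|\alpha\,v(\theta,x)-\alpha' v(\theta',x)|\\
&\quad\le |\alpha b_v-\alpha' b'_v|+\sum_{u\in\operatorname{ant}(v)}|\alpha_u\,u(\theta,x)-\alpha'_u\,u(\theta',x)| &&\text{by (3) and (6)}\\
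&\quad\le C\,|\alpha b_v-\alpha' b'_v|+C\sum_{u\in\operatorname{ant}(v)}\|\alpha_u\Phi^{\to u}(\theta)-\alpha'_u\Phi^{\to u}(\theta')\|_1 &&\text{by induction and } C\ge1\\
&\quad= C\,\|\alpha\,\Phi^{\to v}(\theta)-\alpha'\Phi^{\to v}(\theta')\|_1 &&\text{by (4).}
\end{aligned}
$$

This proves (2). Taking $\alpha=\alpha'=1$ and summing over $v\in N_{\rm out}$ gives the inequality of the theorem.

**Step 3 – Equality case.** Since $G$ has an edge, some output neuron $o$ is not an input. Take $\theta'=0$, let $\theta$ be zero except for $b_o=1$, and take any $x\in[0,1]^{N_{\rm in}}$. The realizations differ only at $o$, by $1$. The path-liftings differ only at the one-neuron path $o$, also by $1$. Both sides of the inequality equal $1$. ∎

**Remark.** Gonon et al. (2025) use a different equality example, supported on a single input-output path. It fails when this path crosses a $k$-max-pooling neuron with $k\ge2$, because such a neuron returns $0$ when one of its arguments is positive and the others vanish. Step 3 covers these architectures too.

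## 5 Conclusion

The values of the neurons and the path-lifting obey the same recursion up to the maps $f_v$. By (6), these maps do not increase distances, even when the two networks are multiplied by different scalars of the same sign. This is enough to prove the path-metric bound in full. Since only (5) is used, the bound also holds for leaky ReLU with slope in $[0,1]$, for the absolute value, and for $\ell^q$-pooling with $q\ge 1$.

## References

Barron, A. R. and Klusowski, J. M. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

Barron, A. R. and Klusowski, J. M. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

Gonon, A., Brisebarre, N., Riccietti, E., and Gribonval, R. A path-norm toolkit for modern networks: consequences, promises and challenges. *ICLR*, 2024. arXiv:2310.01225.

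Gonon, A., Brisebarre, N., Riccietti, E., and Gribonval, R. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. *ICML*, PMLR 267:20047–20074, 2025. arXiv:2405.15006.

Le, T. and Jegelka, S. Training invariances and the low-rank phenomenon: beyond linear networks. *ICLR*, 2022. arXiv:2201.11968.

Luo, R., McDermott, J., and O'Riordan, C. Lipschitz continuity in deep learning: a systematic review of theoretical foundations, estimation methods, regularization approaches, and certifiable robustness. arXiv:2607.16329, 2026.

Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015.

Verbockhaven, M. Rank and computation of the pathlifting Jacobian of a DAG ReLU network. arXiv:2609.18682, 2026.

## Appendix A: A Slightly Stronger Bound

This appendix is not needed for Theorem 4.1. It shows that the same induction gives the refined form in Gonon et al. (2025, Theorem B.1), under weaker assumptions.

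Let $\mathcal P$ be the set of paths ending at an output neuron. For a path $p$ starting at $v_0$, put $x_p=x_{v_0}$ if $v_0\in N_{\rm in}$, and $x_p=1$ otherwise.

**Theorem A.1.** *Let the maps $f_v$ in (3) be any functions satisfying (5). Assume that $\theta^{u\to v}\theta'^{\,u\to v}\ge0$ for each edge $u\to v$ with $u\notin N_{\rm in}$. Then, for all inputs $x,x'$,*

$$
\|R_\theta(x)-R_{\theta'}(x')\|_1\le\sum_{p\in\mathcal P}\big|x_p\Phi_p(\theta)-x'_p\Phi_p(\theta')\big|.
$$

*Proof.* Let $\Psi_v=(x_p\Phi_p(\theta))_{p\text{ ending at }v}$, and define $\Psi'_v$ likewise from $\theta'$ and $x'$. As in (4), we have $\Psi_v=x_v$ for an input neuron, and $\Psi_v=(b_v,(\theta^{u\to v}\Psi_u)_{u\in\operatorname{ant}(v)})$ otherwise. We claim that

$$
|\alpha\,v(\theta,x)-\alpha' v(\theta',x')|\le\|\alpha\Psi_v-\alpha'\Psi'_v\|_1 \tag{7}
$$

holds for all real $\alpha,\alpha'$ if $v\in N_{\rm in}$, and whenever $\alpha\alpha'\ge0$ otherwise.

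For an input neuron, (7) is an equality. For any other neuron $v$, take $\alpha\alpha'\ge0$ and define $\alpha_u,\alpha'_u$ as in Step 2. Each antecedent $u$ is an input or satisfies $\alpha_u\alpha'_u\ge0$, so the induction hypothesis applies to it. By (3) and (6), the left side of (7) is then at most

$$
|\alpha b_v-\alpha' b'_v|+\sum_{u\in\operatorname{ant}(v)}\|\alpha_u\Psi_u-\alpha'_u\Psi'_u\|_1=\|\alpha\Psi_v-\alpha'\Psi'_v\|_1.
$$

To conclude, take $\alpha=\alpha'=1$ and sum over the output neurons. ∎

Split $\Phi$ into $\Phi^I$, indexed by the paths that start at an input, and $\Phi^H$, indexed by the other paths.

**Corollary A.2.** *Under the assumptions of Theorem A.1, for all inputs $x$ and all $q\in[1,\infty]$,*

$$
\|R_\theta(x)-R_{\theta'}(x)\|_q\le\|x\|_\infty\,\|\Phi^I(\theta)-\Phi^I(\theta')\|_1+\|\Phi^H(\theta)-\Phi^H(\theta')\|_1.
$$

*For the networks of Section 3, the example of Step 3 attains equality.*

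*Proof.* Use $\|\cdot\|_q\le\|\cdot\|_1$ and Theorem A.1 with $x'=x$. We have $|x_p|\le\|x\|_\infty$ for paths starting at an input, and $x_p=1$ for the others. In the example of Step 3, the left side is $1$ and the two terms on the right are $0$ and $1$. ∎
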